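# Sharp stepsize bounds for cyclic subgradient extragradient methods with random errors

Claude

*Autonomous unpublished manuscript*

**Abstract** The normal vector of the half-space in the subgradient extragradient method vanishes when the constraint is inactive. An error of any size then determines the half-space. We study the cyclic method, without hybrid step, for finite systems of $L$-Lipschitz pseudomonotone variational inequalities on bounded sets in a separable Hilbert space of dimension $d\ge2$. The error directions are independent with a common law $\mu$. The error sizes decay faster than every power of the iteration number, both absolutely and relative to the normal vector when it is nonzero. We prove that some stepsize $\lambda>0$ gives almost sure convergence for all such systems if and only if $d<\infty$ and $\mu$ is symmetric with scalar covariance. The critical value of $(\lambda L)^2$ then lies between $\frac{2d-2}{2d-1}$ and $\frac{2(d-1)(d+2)}{2d^2+3d-4}$, and every value in this interval occurs. Coordinate directions attain the lower endpoint, and uniformly distributed directions attain the upper one.

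**Mathematics Subject Classification** 65K15 · 47J25 · 47H05 · 65G50

## 1 Introduction

Let $H$ be a separable real Hilbert space of dimension $d$, $2\le d\le\infty$. Given closed convex sets $C_1,\dots,C_N\subset H$ and operators $A_1,\dots,A_N:H\to H$, the problem of common solutions to variational inequalities [2] asks for $x^*\in\bigcap_iC_i$ such that

$$\langle A_ix^*,y-x^*\rangle\ge0,\qquad \forall y\in C_i,\quad i=1,\dots,N. \tag{1}$$

Its solution set is denoted by $F$. Problem (1) is the system of equilibrium problems with bifunctions $f_i(x,y)=\langle A_ix,y-x\rangle$. It includes convex feasibility ($A_i=0$) and common fixed point problems ($A_i=I-S_i$, $C_i=H$).

Korpelevich's extragradient method [8] of 1976 projects twice onto the feasible set. In 2011, Censor, Gibali and Reich [1] replaced the second projection by one onto a half-space. In 2016, Hieu [5] extended this idea to equilibrium problems and visited the subproblems in the cyclic order $[n]=(n\bmod N)+1$. For (1), his step reads

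$$\begin{cases}y_n=P_{C_{[n]}}(x_n-\lambda A_{[n]}x_n),\qquad \nu_n=x_n-\lambda A_{[n]}x_n-y_n,\\ z_n=P_{T_n}(x_n-\lambda A_{[n]}y_n),\qquad T_n=\{v:\langle\nu_n,v-y_n\rangle\le0\}.\end{cases}\tag{2}$$

One may set $x_{n+1}=z_n$, or continue with a hybrid projection as in [5, Algorithm 3.1]. For $L$-Lipschitz operators, the usual stepsize condition is $\lambda L<1$.

For a general bifunction, $y_n$ comes from a numerical solver, and $\nu_n$ is formed from a subgradient at that point. For a differentiable bifunction and an inactive constraint, the exact $\nu_n$ is zero and $T_n=H$. The computed vector then consists of error alone, and it defines a proper half-space that does not depend on the size of the error. This is the situation near the interior solution in Experiment 2 of [5]. We therefore ask: *for which error distributions, and for which stepsizes, does the cyclic method still converge?*

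The closest earlier work concerns other error models. Dong, Gibali, Jiang and Tang [4] proved that the subgradient extragradient method tolerates summable perturbations. Their errors are added to the point being projected, and the projection itself is exact. Díaz Millán, Ferreira and Ugon [3] allow inexact projections in the extragradient method, which uses no half-space. In stochastic extragradient methods, see for instance Yoon and Loizou [11], the noise is in the operator values. None of these analyses covers an error that selects the half-space.

We answer the question for problem (1) with bounded sets and Lipschitz pseudomonotone operators. The error directions are independent with law $\mu$, and their sizes satisfy the smallness condition (E) of Sect. 3. Let $\kappa^*(\mu)$ be the supremum of the values $\lambda L<1$ for which the method with $x_{n+1}=z_n$ converges almost surely on all such problems, with $N$ arbitrary. Theorem 3.6 gives three conclusions.

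Firstly, $\kappa^*(\mu)>0$ exactly when $d<\infty$ and $\mu$ is symmetric with scalar covariance. In particular, no law is tolerated in infinite dimensions. Secondly, for finite $d$ the set of all values of $\kappa^*(\mu)^2$ is

$$\{0\}\cup\left[\frac{2d-2}{2d-1},\ \frac{2(d-1)(d+2)}{2d^2+3d-4}\right].$$

Finally, uniformly distributed directions attain the maximum. In the plane, their critical stepsize is $2/(\sqrt5L)$.

The negative statements apply also to systems of equilibrium problems, since these include (1). The positive statements are proved for operators only.

Section 2 describes a single perturbed step, and Sect. 3 contains the main theorem. Section 4 treats one and two unconstrained subproblems, and shows that the hybrid algorithm can fail for every law.

## 2 Preliminaries

We impose the following conditions.

(A1) Each $A_i$ is pseudomonotone on $H$, that is, $\langle A_ix,y-x\rangle\ge0$ implies $\langle A_iy,y-x\rangle\ge0$.

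(A2) Each $A_i$ is $L$-Lipschitz on $H$, and $\kappa:=\lambda L\in(0,1)$.

(A3) $F\ne\emptyset$.

The problem is called *bounded* if every $C_i$ is bounded. Replacing $A_i$ by $\lambda A_i$, we take $\lambda=1$ and $L=\kappa$ from now on. We write $\mathbb B(u,\rho)$ for a closed ball and $s_+=\max\{s,0\}$. For $a\neq0$ we put $\hat a=a/\|a\|$, and $\hat0=0$.

Fix a subproblem $(A,C)$ and $x\in H$, and put

$$y=P_C(x-Ax),\qquad \nu=x-Ax-y,\qquad e=Ax-Ay.$$

Then $\|e\|\le\kappa\|x-y\|$. The projection of $x-Ay=y+\nu+e$ onto $\{v:\langle a,v-y\rangle\le0\}$ is

$$z(a)=y+\nu+e-\langle\nu+e,\hat a\rangle_+\hat a. \tag{3}$$

The exact step is $z^\circ=z(\nu)$. The following estimate goes back to [1].

**Lemma 2.1** *For $u\in F$, we have $\|z^\circ-u\|^2\le\|x-u\|^2-(1-\kappa^2)\|x-y\|^2$.*

*Proof* The exact half-space contains $u$, and $\langle Ay,y-u\rangle\ge0$ by (A1). Hence

$$\begin{aligned}\|z^\circ-u\|^2&\le\|x-Ay-u\|^2-\|x-Ay-z^\circ\|^2\\&\le\|x-u\|^2-\|x-z^\circ\|^2+2\langle Ay,y-z^\circ\rangle\\&=\|x-u\|^2-\|x-y\|^2-\|z^\circ-y\|^2+2\langle\nu+e,z^\circ-y\rangle.\end{aligned}$$

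Now use $\langle\nu,z^\circ-y\rangle\le0$ and $2\langle e,z^\circ-y\rangle\le\|e\|^2+\|z^\circ-y\|^2$. □

**Lemma 2.2** *Let $\sigma>0$, $\|\xi\|=1$ and $z=z(\nu+\sigma\xi)$.*

(i) *$\|z^\circ-y\|\le\|e\|$ and $\|z-y\|\le\|e\|+\sigma$.*

(ii) *If $\nu\ne0$, then $\|z-z^\circ\|\le4\|\nu+e\|\min\{\sigma/\|\nu\|,\ \|\xi-\hat\nu\|\}$.*

(iii) *If $\nu=0$, then $z^\circ=y+e$ and*

$$z=Z(x,\xi):=y+e-\langle e,\xi\rangle_+\xi,\qquad y=x-Ax. \tag{4}$$

*Proof* The half-space with normal $a$ projects $y+a$ to $y$, so nonexpansiveness gives (i). The map $\omega\mapsto\langle\nu+e,\omega\rangle_+\omega$ is $2\|\nu+e\|$-Lipschitz on the unit ball. Also $\|\hat a-\hat b\|\le2\|a-b\|/\|b\|$ for $b\ne0$. Taking $a=\nu+\sigma\xi$, and $b=\nu$ or $b=(\|\nu\|+\sigma)\hat\nu$, proves (ii). Part (iii) follows from (3). □

**Definition 2.3** A Borel probability measure $\mu$ on the unit sphere is *isotropic* if $d<\infty$, $\mu$ is invariant under $\xi\mapsto-\xi$, and $\int\langle e,\xi\rangle^2d\mu=\|e\|^2/d$ for all $e\in H$.

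Examples are the uniform law $\mu_{\rm u}$ on the sphere and the uniform law $\mu_{\rm c}$ on the $2d$ signed coordinate vectors. For any $\mu$, set

$$m(e)=\int\langle e,\xi\rangle_+\xi\,d\mu(\xi).$$

The symmetry argument below is a variant of the known injectivity of the hemispherical transform on odd measures, see [9].

**Lemma 2.4** *If $\mu$ is isotropic, then $m(e)=e/(2d)$. Otherwise, there are orthonormal vectors $u,v$ with $\langle m(u),v\rangle<0$.*

*Proof* The first assertion follows by pairing $\xi$ with $-\xi$. For the second, suppose that $m(e)\in\mathbb Re$ for all $e$. We show that $\mu$ is isotropic.

The function $\varphi(e)=\frac12\int\langle e,\xi\rangle_+^2d\mu$ has gradient $m$, so it is constant on the unit sphere. Thus $\varphi(e)=\alpha\|e\|^2/2$ for some $\alpha$, and

$$\int\langle e,\xi\rangle^2d\mu=2\alpha\|e\|^2,\qquad \int\langle e,\xi\rangle|\langle e,\xi\rangle|\,d\mu=0. \tag{5}$$

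Summing the first identity over an orthonormal basis gives $d<\infty$ and $2\alpha=1/d$.

Let $\mu'$ be $\mu$ minus its reflection. Fix a unit vector $w$, and put $\zeta=\xi/\langle w,\xi\rangle$ on the hemisphere $S_+=\{\langle w,\xi\rangle>0\}$. Take $e=f-\theta w$ in (5), with $f\perp w$. The equator contributes a term independent of $\theta$, so

$$\int_{S_+}(\langle f,\zeta\rangle-\theta)\,|\langle f,\zeta\rangle-\theta|\,\langle w,\xi\rangle^2\,d\mu'$$

is constant in $\theta$. Differentiate three times in the sense of distributions. It follows that the image of $\langle w,\xi\rangle^2\mu'|_{S_+}$ under $\xi\mapsto\langle f,\zeta\rangle$ is zero for every $f\perp w$. Its image under the homeomorphism $\xi\mapsto\zeta-w$ onto $w^\perp$ therefore has zero Fourier transform. Hence $\mu'$ vanishes on every open hemisphere, and $\mu$ is symmetric. □

We use two standard facts from probability [10]. A nonnegative supermartingale started at $a$ reaches level $b>0$ with probability at most $a/b$. Lévy's zero–one law states that $\mathbb P(\Omega\mid\mathcal F_k)\to1_\Omega$ almost surely for $\Omega\in\sigma(\bigcup_k\mathcal F_k)$.

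## 3 Main results

Let $(\mathcal F_n)$ be a filtration. The error size $\sigma_n>0$ is $\mathcal F_n$-measurable. The direction $\xi_n$ has law $\mu$ and is independent of $\mathcal F_n$. Both $\xi_n$ and the vector $r_n$ below are $\mathcal F_{n+1}$-measurable.

**Algorithm 3.1** (Cyclic subgradient extragradient method with errors)

**Initialization.** Choose $x_0\in H$.

**Step 1.** Put $y_n=P_{C_{[n]}}(x_n-A_{[n]}x_n)$ and $\nu_n=x_n-A_{[n]}x_n-y_n$.

**Step 2.** Put $z_n=P_{T_n}(x_n-A_{[n]}y_n)$, where

$$T_n=\{v:\langle\nu_n+\sigma_n\xi_n,v-y_n\rangle\le0\}.$$

**Step 3.** Put $x_{n+1}=z_n+r_n$, where $\|r_n\|\le2\sigma_n$, and return to Step 1.

*Remark 3.2* An error in the subgradient used to form $T_n$ corresponds to $r_n=0$. An error in the first subproblem is also covered. If $y_n-\sigma_n\xi_n$ replaces $y_n$ throughout (2), the normal vector becomes $\nu_n+\sigma_n\xi_n$, and the output differs from the point $z_n$ above by at most $(1+\kappa)\sigma_n$.

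Our smallness condition is the following.

(E) There are numbers $\epsilon_n$, with $\epsilon_n=O(n^{-j})$ for every $j$, such that $\sigma_n\le\epsilon_n$ always and $\sigma_n\le\epsilon_n\|\nu_n\|$ whenever $\nu_n\ne0$.

Call $\kappa\in(0,1)$ *safe* for $\mu$ if $\{x_n\}$ converges weakly to a point of $F$ almost surely, for every bounded problem satisfying (A1)–(A3), every $x_0$ and all errors satisfying (E). Any value below a safe one is safe. Let $\kappa^*(\mu)$ be the supremum of the safe values, with $\sup\emptyset=0$. For $d<\infty$, define

$$k_d(s)=\left(\frac{2d-2}{2d-1-2s/(d+2)}\right)^{1/2},\qquad 0\le s\le1.$$

We need three lemmas. The first shows that a small moment of the distance does not increase, even at stepsizes where the second moment can.

**Lemma 3.3** *Let $\mu=(1-s)\mu_0+s\mu_{\rm u}$, with $\mu_0$ isotropic and $s\in[0,1]$, and let $\kappa<k_d(s)$. There is $q\in(0,1]$ such that*

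$$\int\|Z(x,\xi)-u\|^q\,d\mu(\xi)\le\|x-u\|^q,\qquad\forall x\in H, \tag{6}$$

*whenever $A$ is pseudomonotone and $\kappa$-Lipschitz and $Au=0$. If $s=0$, one may take $q=1$.*

*Proof* The case $x=u$ is trivial. By translation and scaling, let $u=0$ and $\|x\|=1$. Put

$$t=y+e,\qquad c=\tfrac12(y+t),\qquad D=\|Ax\|^2\le\kappa^2,\qquad G=\|e\|^2\le\kappa^2D.$$

Direct expansion gives

$$\|y\|^2=1+D-2\langle Ax,x\rangle,\qquad\|t\|^2=1-D+G-2\langle Ay,y\rangle, \tag{7}$$

$$\|Z\|^2=\|t\|^2-2\langle e,\xi\rangle_+\langle c,\xi\rangle. \tag{8}$$

The inner products in (7) are nonnegative by (A1). Since $2\langle e,c\rangle=\|t\|^2-\|y\|^2$, Lemma 2.4 yields

$$\int\|Z\|^2d\mu_0=\Big(1-\frac1{2d}\Big)\|t\|^2+\frac1{2d}\|y\|^2\le1+\Gamma, \tag{9}$$

where

$$\Gamma=-\Big(1-\frac1d\Big)D+\Big(1-\frac1{2d}\Big)G.$$

If $s=0$, then $\Gamma\le0$, and Jensen's inequality proves (6) with $q=1$.

Now consider $\mu_{\rm u}$. Let $B$ be the squared length of the projection of $\xi$ onto a plane containing $e$ and $c$. Then $\mathbb EB=2/d$ and $\mathbb EB^2=8/(d(d+2))$. Moreover,

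$$2\langle e,\xi\rangle\langle c,\xi\rangle=B\big(\langle e,c\rangle+\|e\|\|c\|\cos\phi\big),$$

where $\phi$ is a uniform angle independent of $B$. By symmetry and (8), $\|Z\|^2$ is distributed as an equal mixture of $\|t\|^2$ and $\alpha_0-\beta_0\cos\phi$, where

$$\alpha_0=(1-B/2)\|t\|^2+(B/2)\|y\|^2,\qquad\beta_0=B\sqrt G\,\|c\|.$$

Set

$$\alpha=1-D+G+B(D-G/2),\qquad\beta=B\sqrt{G(1+G/4)},$$

and let $\Delta=\langle Ax,x\rangle+\langle Ay,y\rangle\ge0$. From (7), $\|c\|^2=1+G/4-\Delta$. Consequently

$$0\le\beta-\beta_0\le B\Delta\le\alpha-\alpha_0.$$

Thus $\|Z\|^2$ is stochastically dominated by the equal mixture $W$ of $1-D+G$ and $\alpha-\beta\cos\phi$.

The function $\alpha-\beta$ is affine in $B$. It is at least $1-\kappa^2$ at $B=0$, and it equals $(\sqrt{1+G/4}-\sqrt G/2)^2\ge1/3$ at $B=1$. Also $|W-1|\le3\sqrt D$. Hence $|\log W|\le K\sqrt D$, with $K$ depending only on $\kappa$.

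We use the classical integral

$$\frac1{2\pi}\int_0^{2\pi}\log(\alpha-\beta\cos\phi)\,d\phi=\log S,$$

where $S$ is the larger root of $P(X)=X^2-\alpha X+\beta^2/4$. We have $1+G/4\ge\alpha/2$ and

$$P(1+G/4)=(1+G/4)(1-B)\Big(D-\frac{3+B}4G\Big)\ge0.$$

So $S\le1+G/4$, and therefore $S=\alpha-\beta^2/(4S)\le\alpha-B^2G/4$. The inequality $\log X\le X-1$ now gives

$$\mathbb E\log W\le\tfrac12(G-D)+\tfrac12\mathbb E\big(\alpha-1-B^2G/4\big)=\Gamma-\frac G{d(d+2)}. \tag{10}$$

Let $0<p\le\min\{1/2,1/K\}$. For $\mu_{\rm u}$, apply (10) and the bound $\exp X\le1+X+X^2$ on $[-1,1]$. For $\mu_0$, apply (9) and concavity. Together they give

$$\int\|Z\|^{2p}d\mu\le1+p\Big(\Gamma-\frac{sG}{d(d+2)}\Big)+p^2K^2D\le1-p(c_0-pK^2)D,$$

where

$$c_0=1-\frac1d-\kappa^2\Big(1-\frac1{2d}-\frac s{d(d+2)}\Big).$$

The assumption $\kappa<k_d(s)$ says that $c_0>0$. Take $p\le c_0/K^2$ and $q=2p$. □

Inequality (6) concerns zeros of the operator, and a solution of (1) need not be one. The next lemma therefore uses (6) only locally. Long runs of nearly exact steps supply the global argument.

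**Lemma 3.4** *Assume (A1)–(A3) and the hypotheses of Lemma 3.3, and take $q$ from that lemma. Let $\sigma_n\le\epsilon_n$, where $\epsilon_n$ are numbers with $\sum\epsilon_n^q<\infty$. Suppose that one of the following holds:*

(a) *$\sigma_n\le\epsilon_n\|\nu_n\|$ whenever $\nu_n\ne0$;*

(b) *$\mu$ has full support, and for all $u\in F$ and all $i$, either $A_iu\ne0$ or $u\in\operatorname{int}C_i$.*

*Then $\{x_n\}$ converges to a point of $F$ almost surely on the event $\{\liminf\|x_n\|<\infty\}$. For a bounded problem, this event is certain.*

*Proof* Write $e_n$ and $z_n^\circ$ for the quantities of Sect. 2 at step $n$.

*Local stability.* Fix $u\in F$. The normal vector of subproblem $i$ is a continuous function of $x$, equal to $-A_iu$ at $x=u$. Choose $\rho(u)\in(0,1]$ so that, on $\mathbb B(u,\rho(u))$, this vector is bounded away from zero whenever $A_iu\ne0$. In case (b), require also that it vanish on this ball for all other $i$.

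Let $x_n$ lie in the ball. If $\nu_n=0$, then $A_{[n]}u=0$ and (6) applies. If $\nu_n\ne0$, then $\sigma_n/\|\nu_n\|=O(\epsilon_n)$ under either (a) or (b). Lemmas 2.1 and 2.2(ii) then give $\|x_{n+1}-u\|\le\|x_n-u\|+O(\epsilon_n)$. Since $q\le1$, in both cases

$$\mathbb E\big(\|x_{n+1}-u\|^q\mid\mathcal F_n\big)\le\|x_n-u\|^q+K_u\epsilon_n^q$$

for a constant $K_u$.

Let $0<\rho\le\rho(u)$. The process $\|x_n-u\|^q+K_u\sum_{j\ge n}\epsilon_j^q$, stopped on leaving $\mathbb B(u,\rho)$, is a nonnegative supermartingale. Suppose that $k$ is so large that $K_u\sum_{j\ge k}\epsilon_j^q\le\rho^q/4$, and that $\|x_k-u\|\le4^{-1/q}\rho$. Then, with conditional probability at least $1/2$, all later iterates stay in $\mathbb B(u,\rho)$.

*Reaching a neighbourhood of $F$.* Fix $u_0\in F$ and $R,\varepsilon>0$. The function

$$\Phi(x)=\sum_i\|x-P_{C_i}(x-A_ix)\|$$

has Lipschitz summands, and its zero set is $F$. Cover the compact set $F\cap\mathbb B(u_0,R+1)$ by finitely many open balls with centres $u_j\in F$ and radii $4^{-1/q}\min\{\varepsilon,\rho(u_j)\}$. Let $U$ be their union. Then $\Phi$ has a positive lower bound on $\mathbb B(u_0,R+1)\setminus U$.

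Let $M$ be a multiple of $N$. Suppose that $\|x_k-u_0\|\le R$ and

$$\|x_{n+1}-z_n^\circ\|\le1/M \tag{11}$$

for $k\le n<k+M$. By Lemma 2.1, these iterates stay in $\mathbb B(u_0,R+1)$, and

$$(1-\kappa^2)\sum_{n=k}^{k+M-1}\|x_n-y_n\|^2\le R^2+2R+3.$$

So $\|x_n-y_n\|=O(M^{-1/2})$ on some block of $N$ consecutive steps. On that block, $\|x_{n+1}-x_n\|\le2\|x_n-y_n\|+1/M$. Hence $\Phi=O(M^{-1/2})$ at its first point. Fix $M$ so large that this point must belong to $U$.

For large $n$ and $x_n\in\mathbb B(u_0,R+1)$, the conditional probability of (11) is at least a constant $p_0>0$. There are three cases.

- If $\nu_n=0$, symmetry gives $\langle e_n,\xi_n\rangle\le0$ with probability at least $1/2$, and then $z_n=z_n^\circ$.
- If $\nu_n\ne0$ and (a) holds, (11) follows from Lemma 2.2(ii) once $n$ is large.
- If $\nu_n\ne0$ and (b) holds, the same lemma gives (11) when $\xi_n$ lies in a cap of fixed small radius about $\hat\nu_n$. By full support and compactness, the measures of these caps have a positive lower bound.

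*Conclusion.* Let $\Omega$ be the event that the sequence eventually stays in one of the balls $\mathbb B(u_j,\varepsilon)$. Apply local stability at the time of entry into $U$. For large $k$, this gives

$$\mathbb P(\Omega\mid\mathcal F_k)\ge p_0^M/2\quad\text{on }\{\|x_k-u_0\|\le R\}.$$

By Lévy's law, $\Omega$ occurs almost surely on the event that $\mathbb B(u_0,R)$ is visited infinitely often. Let $R\to\infty$ and $\varepsilon\to0$ along sequences. Almost surely on $\{\liminf\|x_n\|<\infty\}$, the sequence is then Cauchy with limit in $F$.

Finally, if all $C_i$ lie in $\mathbb B(0,R_0)$, Lemma 2.2(i) gives $\|x_{n+1}\|\le\kappa\|x_n\|+2R_0+3\epsilon_n$. So the sequence is bounded. □

The third lemma converts one unfavourable step into an unstable system. It uses the classical fact that many nearby projections can turn a vector with almost no loss of norm; compare the constructions in [6, 7]. Here the projections return a random point to a prescribed ray.

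**Lemma 3.5** *Let $A$ be pseudomonotone, $\kappa$-Lipschitz and positively homogeneous of degree one. Suppose that a unit vector $h$ satisfies $\|Ah\|\le1/4$ and*

$$\Lambda:=\int\log\|Z(h,\xi)\|\,d\mu(\xi)>0.$$

*Then there are $\bar\epsilon>0$ and a bounded problem with $A_1=A$, $A_2=\dots=A_N=0$ and $F=\{0\}$ that have the following property. If $x_0=h$ and $\sigma_n\le\bar\epsilon\|x_n\|$ for all $n$, then every iterate is nonzero and $\limsup\langle x_n,h\rangle>0$ almost surely.*

*Proof* Choose an integer $M\ge2$ and $\eta\in(0,1/100]$ such that

$$\Lambda+\log\chi+\log(1-18\eta)>0,\qquad\chi:=\cos^M\frac\pi{2M}.$$

This is possible since $\chi\to1$ as $M\to\infty$. Note that $\chi\ge1/2$. For $j=1,\dots,M$, let $K_j$ be the circular cone with axis $h$ and half-angle $\frac\pi2(1-j/M)$. Put

$$N=M+1,\qquad C_1=\mathbb B(0,4),\qquad C_{j+1}=K_j\cap\mathbb B(0,1).$$

The last set is the segment $[0,h]$, which lies in the interior of $C_1$. Since $\Lambda>0$ forces $Ah\ne0$, we have $F=\{0\}$.

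Projection onto $C_{j+1}$ is projection onto $K_j$ followed by projection onto the unit ball. If $\langle x,h\rangle\ge0$, each successive cone projection turns the vector by at most $\pi/(2M)$. Thus $\Pi=P_{C_N}\cdots P_{C_2}$ satisfies

$$\Pi x=\rho h,\qquad\chi\min\{1,\|x\|\}\le\rho\le1. \tag{12}$$

Choose $\bar\epsilon\le\eta$ with $(1+3\bar\epsilon)^M-1\le\eta/10$. We construct $\rho_k\in(0,1]$, starting from $\rho_0=1$, such that

$$\|x_{kN}-\rho_kh\|\le\eta\rho_k. \tag{13}$$

Assume (13), and write $Z_k=Z(h,\xi_{kN})$. Then $\|Z_k-h\|\le2\|Ah\|\le1/2$. At step $kN$ the constraint is inactive. The map $Z(\cdot,\xi)$ is positively homogeneous and $5$-Lipschitz, so

$$\|x_{kN+1}-\rho_kZ_k\|\le9\eta\rho_k.$$

In particular, $\langle x_{kN+1},h\rangle>0$ and $\|x_{kN+1}\|\le2\rho_k$. Define $\rho_{k+1}h=\Pi x_{kN+1}$. By (12),

$$\rho_{k+1}\ge\min\big\{\chi,\ \chi(1-18\eta)\|Z_k\|\rho_k\big\}\ge\rho_k/5. \tag{14}$$

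In the next $M$ steps the operator is zero. Lemma 2.2(i) gives $\|x_{n+1}-P_{C_{[n]}}x_n\|\le3\bar\epsilon\|x_n\|$. By nonexpansiveness, the total deviation from the exact projections is at most

$$2\rho_k\big((1+3\bar\epsilon)^M-1\big)\le\eta\rho_{k+1}.$$

This proves (13) for $k+1$. The exact intermediate points have norm at least $\rho_{k+1}$, so the iterates are nonzero.

The variables $\log(\chi(1-18\eta)\|Z_k\|)$ are bounded, independent and identically distributed, with positive mean. If $\rho_k<\chi$ for all large $k$, then (14) and the strong law of large numbers would give $\rho_k\to\infty$. Hence $\rho_k\ge\chi$ infinitely often, almost surely, and (13) finishes the proof. □

**Theorem 3.6** *For Algorithm 3.1 on bounded problems satisfying (A1)–(A3), with errors satisfying (E), the following hold.*

(i) *If $\mu$ is not isotropic, in particular if $d=\infty$, then $\kappa^*(\mu)=0$.*

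(ii) *If $\mu$ is isotropic, then*

$$k_d(0)\le\kappa^*(\mu)\le k_d(s_\mu)\le k_d(1)<1,$$

*where*

$$s_\mu=d(d+2)\min_{u,v\ \mathrm{orthonormal}}\int\langle u,\xi\rangle^2\langle v,\xi\rangle^2\,d\mu.$$

(iii) *For $d<\infty$ and $s\in[0,1]$, we have $\kappa^*\big((1-s)\mu_{\rm c}+s\mu_{\rm u}\big)=k_d(s)$.*

*Moreover, let $\kappa\in(0,1)$ be arbitrary in case (i), or let $k_d(s_\mu)<\kappa<1$ in case (ii). Then there are a bounded problem, a starting point and $\bar\epsilon>0$ for which convergence to a solution fails almost surely whenever $\sigma_n\le\bar\epsilon\|x_n\|$ for all $n$.*

*Proof* The lower bounds in (ii) and (iii) follow from Lemmas 3.3 and 3.4(a). For the upper bounds we verify the hypotheses of Lemma 3.5. This suffices, because its iterates are nonzero, so positive error sizes can satisfy both its condition and (E).

Suppose that $\mu$ is not isotropic, and take $u,v$ from Lemma 2.4. Let $Ax=\kappa\langle u,x\rangle u$ and $h=(v+\varepsilon u)/\sqrt{1+\varepsilon^2}$. Then

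$$\sqrt{1+\varepsilon^2}\,Z(h,\xi)=v+\varepsilon\big((1-\kappa+\kappa^2)u-\kappa^2\langle u,\xi\rangle_+\xi\big).$$

Hence $\Lambda=-\varepsilon\kappa^2\langle m(u),v\rangle+O(\varepsilon^2)$, which is positive for small $\varepsilon>0$. This proves (i).

Now let $\mu$ be isotropic, and let $u,v$ attain the minimum defining $s_\mu$. We construct operators $A$ and unit vectors $h$, depending on $\varepsilon\downarrow0$, such that $\langle Ax,x\rangle=0$ for all $x$ and

$$h\to v,\qquad D=\|Ah\|^2\to0,\qquad e/\sqrt D\to\pm\kappa u, \tag{15}$$

where $e=Ah-A(h-Ah)$.

If $d\ge3$, choose a unit vector $w\perp u,v$ and put

$$Ax=\kappa\big(\langle u,x\rangle w-\langle w,x\rangle u\big),\qquad h=\frac{v+\varepsilon u}{\sqrt{1+\varepsilon^2}}.$$

This operator is linear, monotone and $\kappa$-Lipschitz, and $e=-\kappa\sqrt D\,u$.

If $d=2$, let $J$ be the rotation through $\pi/2$, and let $\vartheta\in[-\pi,\pi]$ be the polar angle of $x$ measured from $v$. Put $h=v$, $A0=0$ and

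$$Ax=g(\vartheta)Jx,\qquad g(\vartheta)=\min\{\varepsilon+(\kappa-2\varepsilon)|\vartheta|,\ 2\varepsilon\}.$$

This operator is pseudomonotone, being a positive multiple of the monotone operator $J$ at each point. Its Lipschitz constant is at most $\sup g+\operatorname{ess\,sup}|g'|=\kappa$. We have $Ah=\varepsilon Jv$, and the point $h-Ah$ has angle $-\arctan\varepsilon$. Thus $e=-\kappa\varepsilon Jv+O(\varepsilon^2)$. Since $Jv=\pm u$, (15) holds.

In both cases put $X=\|Z(h,\xi)\|^2-1$. Equality holds in (9) for $\mu$, so

$$\int X\,d\mu=D\Big[-\Big(1-\frac1d\Big)+\kappa^2\Big(1-\frac1{2d}\Big)+o(1)\Big].$$

By (7) and (8), $X=-2\langle e,\xi\rangle_+\langle h,\xi\rangle+O(D)$ uniformly in $\xi$. Symmetry and (15) give

$$\int X^2d\mu=D\Big[\frac{2\kappa^2s_\mu}{d(d+2)}+o(1)\Big].$$

Expanding $\log(1+X)$, we obtain

$$2\Lambda=D\Big[\kappa^2\Big(1-\frac1{2d}-\frac{s_\mu}{d(d+2)}\Big)-\Big(1-\frac1d\Big)+o(1)\Big].$$

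This is positive for small $\varepsilon$ when $\kappa>k_d(s_\mu)$.

For a fixed unit vector $\xi$, the average of $\langle u,\xi\rangle^2\langle v,\xi\rangle^2$ over all orthonormal pairs is $1/(d(d+2))$. Hence $s_\mu\le1$, which completes (ii). For the mixture in (iii), a pair of coordinate vectors shows that $s_\mu\le s$. This gives the matching upper bound. □

*Remark 3.7* The operators in the counterexamples are linear and monotone, except for the planar one used in (ii) and (iii). For $d\ge3$, the theorem is therefore unchanged if (A1) is strengthened to monotonicity.

*Remark 3.8* Lemma 3.4 allows weaker assumptions on the errors. If $\kappa<k_d(0)$, summability of $\epsilon_n$ can replace the decay required in (E). Under condition (b), no relative accuracy is needed. For example, errors uniformly distributed in balls of radius $2^{-n}$ are tolerated for $\kappa<k_d(1)$ on every bounded problem satisfying the nondegeneracy condition in (b).

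## 4 Examples

The extreme positive thresholds, rounded to four decimals, are as follows.

| $d$ | $\kappa^*(\mu_{\rm c})$ | $\kappa^*(\mu_{\rm u})$ |
|---|---|---|
| 2 | 0.8165 | 0.8944 |
| 3 | 0.8944 | 0.9325 |
| 10 | 0.9733 | 0.9776 |

Lemma 3.5 uses many subproblems. The first two examples show that a non-isotropic law already causes divergence with two, while a single monotone equation is much more tolerant. In this section, $r_n=0$.

**Example 1** (Two convex quadratics) *Let $\mu$ be non-isotropic and $\kappa\in(0,1)$. There are two positive semidefinite operators of rank one, with $C_1=C_2=H$, and a starting point for which $\operatorname{dist}(x_n,F)$ grows exponentially almost surely. This holds for all positive error sizes.*

*Proof* Take $u,v$ from Lemma 2.4 and put

$$b=u-\varepsilon v,\qquad A_1x=\varepsilon\langle b,x\rangle b,\qquad A_2x=\kappa\langle u,x\rangle u.$$

For small $\varepsilon>0$, (A1)–(A3) hold and $F=\{u,v\}^\perp$. Write $a=\langle u,x\rangle$ and $p=\langle v,x\rangle$. Let $\theta=1-\kappa+\kappa^2<1$ and $M>\theta/(1-\theta)$. Consider the cone defined by $p>0$ and $0\le a\le M\varepsilon^2p$.

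From a point of this cone, the first step gives

$$a'=a+\varepsilon^2p+O(\varepsilon^3p),\qquad p'=p+O(\varepsilon^3p).$$

The second step gives

$$(1-\kappa)a'\le a''\le\theta a',\qquad p''=p'-\kappa^2a'\langle u,\xi\rangle_+\langle v,\xi\rangle.$$

Since $\theta(M+1)<M$, the cone is invariant under a full cycle for small $\varepsilon$. The variable $\log(p''/p)$ is bounded, and its conditional mean is at least

$$\kappa^2|\langle m(u),v\rangle|\,\varepsilon^2-O(\varepsilon^3)>0.$$

Starting from $x_0=v$, the strong law for bounded martingale differences proves the claim. □

**Example 2** (One monotone equation) *Let $N=1$ and $C_1=H$, and let $A$ be monotone and $\kappa$-Lipschitz with a zero. Put $\omega=\sup_{\|e\|=1}\int\langle e,\xi\rangle_+^2d\mu$. If*

$$\kappa<\sqrt{1-\omega}-\sqrt\omega,$$

*then $Ax_n\to0$ almost surely, for all positive error sizes.*

The bound is positive for every symmetric law that is not concentrated on a line, also when $d=\infty$. Indeed, $2\omega$ is then the norm of a covariance operator with trace one and rank at least two.

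*Proof* Write $g=\langle e,\xi\rangle_+\xi$ and $z=x-Ay-g$. Then $\langle e,g\rangle=\|g\|^2$, and $f=Az-Ay$ satisfies $\|f\|\le\kappa\|e\|$. Monotonicity gives $\langle f-e,Ay+g\rangle\le0$. Therefore

$$\begin{aligned}\|Az\|^2-\|Ax\|^2&=2\langle f-e,Ay\rangle+\|f\|^2-\|e\|^2\\&\le\|g\|^2+\|f-g\|^2-\|e\|^2.\end{aligned}$$

The conditional mean of the last expression is at most $(\omega+(\sqrt\omega+\kappa)^2-1)\|e\|^2$, and this coefficient is negative. Hence $\|Ax_n\|$ converges and $\sum\|e_n\|^2<\infty$, almost surely.

Let $Au=0$. Since $\|x_{n+1}-z_n^\circ\|\le\|e_n\|$, Lemma 2.1 gives

$$\|x_n-u\|\le\|x_0-u\|+\sum_{k<n}\|e_k\|=o(\sqrt n),$$

$$(1-\kappa^2)\sum_{k<n}\|Ax_k\|^2\le\|x_0-u\|^2+\sum_{k<n}\|e_k\|\big(2\|x_k-u\|+\|e_k\|\big)=o(n).$$

So the limit of $\|Ax_n\|$ is zero. □

**Example 3** (The hybrid algorithm) As in [5], replace Step 3 by $x_{n+1}=P_{H_n\cap W_n}x_0$, where $\gamma\in(0,1/2]$ and

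$$H_n=\{v:\langle x_n-z_n,v-x_n-\gamma(z_n-x_n)\rangle\le0\},$$
$$W_n=\{v:\langle x_0-x_n,v-x_n\rangle\le0\}.$$

*For every $\mu$, $\kappa$ and $\gamma$, there are an unbounded problem with $N=2$, a point $x_0$ and constants $p_0,\bar\sigma>0$ with the following property. Whenever $\sigma_1\le\bar\sigma$, with probability at least $p_0$ the algorithm either breaks down or does not converge strongly to $P_Fx_0$.*

*Proof* Choose $\xi^*\in\operatorname{supp}\mu$ and a unit vector $u$ with $0<\langle u,\xi^*\rangle<1$. Put $x_0=u$, $C_1=H$ and $A_1x=\kappa\langle u,x\rangle u$. Then $x_1=x_0+\gamma h(\xi_0)$, where

$$h(\xi)=-(\kappa-\kappa^2)u-\kappa^2\langle u,\xi\rangle_+\xi.$$

Put $A_2=0$ and $C_2=\{v:\langle h(\xi^*),v-x_0\rangle\le0\}$. Since $h(\xi^*)$ is not parallel to $u$, the set $F=u^\perp\cap C_2$ is nonempty.

As $\xi_0\to\xi^*$ and $\sigma_1\to0$, Lemma 2.2(i) gives $z_1\to x_0$ and $\|x_1-z_1\|\to\gamma\|h(\xi^*)\|>0$. Adding the inequalities that define $H_1$ and $W_1$ yields

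$$\langle x_0-z_1,v-x_1\rangle\le-\gamma\|x_1-z_1\|^2,\qquad\forall v\in H_1\cap W_1.$$

Thus, for $\xi_0$ in a neighbourhood of $\xi^*$ and $\sigma_1$ small, either $H_1\cap W_1$ is empty or $\|x_2-x_0\|>\operatorname{dist}(x_0,F)$. That neighbourhood has positive probability. Since $\|x_n-x_0\|$ is nondecreasing, strong convergence to $P_Fx_0$ is then impossible. □

## 5 Conclusions

For bounded systems of Lipschitz pseudomonotone variational inequalities, and random errors satisfying (E), we have characterized the laws that the cyclic subgradient extragradient method tolerates. We have also found all possible critical stepsizes, including the exact values for uniform and coordinate errors. We have not determined the behaviour at the critical stepsize itself, or the exact threshold of every isotropic law. Extending the convergence statements to general Lipschitz-type bifunctions also remains open.
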